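# GLOBAL CONVERGENCE OF THE INTERIOR MEMBERS OF FACTORIZED STRUCTURED BROYDEN FAMILIES ON UNIFORMLY CONVEX LEAST SQUARES PROBLEMS, AND A COUNTEREXAMPLE FOR BFGS

Claude

*Autonomous unpublished manuscript*

**Abstract** Factorized structured quasi-Newton methods for nonlinear least squares were designed for use with a line search, but their convergence theory is local. We study the Yabe-Yamaki and Sheng-Zou families under the Wolfe conditions, for twice continuously differentiable residuals and a uniformly convex objective. The updates are left unchanged wherever they are defined. For every fixed Broyden parameter in $(0,1)$, both methods converge to the minimizer from any starting point and any admissible initial matrix. The rate is q-superlinear if the Hessian is Hölder continuous at the solution, the Armijo constant is below $1/2$ and the unit step is tried first. For the Sheng-Zou family the rate, but not the convergence, requires a nonzero residual. In contrast, the BFGS members of both families can converge to a nonstationary point, even with exact line searches and the usual initialization. For polynomial residuals, random Wolfe steps restore their convergence with probability one.

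**Keywords:** Nonlinear programming, nonlinear least squares problems, factorized structured Broyden updates, Wolfe conditions, global and q-superlinear convergence

## 1. Introduction

The subject of this paper is the problem

$$\text{minimize } f(x)\equiv\tfrac12\|r(x)\|^2,\quad x\in\mathbf R^n, \tag{1.1}$$

where $r:\mathbf R^n\to\mathbf R^m$ and $m\ge n$. In terms of the Jacobian matrix $J$ of $r$, the gradient and the Hessian of $f$ are

$$g=J^\top r,\qquad G=J^\top J+\sum_{i=1}^m r_i\nabla^2r_i .$$

Structured quasi-Newton methods evaluate $J^\top J$ and approximate the rest of $G$ by secant updates [5, 6]. The resulting matrix may be indefinite, and then it need not give a descent direction.

Yabe and Takahashi [19] avoided this difficulty by computing the direction from

$$(J_k+W_k)^\top(J_k+W_k)d_k=-g_k \tag{1.2}$$

and updating the $m\times n$ matrix $W_k$. Yabe and Yamaki [20] embedded their BFGS- and DFP-like updates in a Broyden family, which we call the *YY family* (see also Xu, Ma and Kong [17]). Sheng and Zou [15] required in addition that $W_k^\top r_k=0$, so that $d_k$ solves a linear least squares problem. Yabe [18] extended their BFGS-like update to a second Broyden family, the *SZ family*.

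Local q-superlinear convergence was proved in [20] for the YY family, and by Ogasawara and Yabe [13] for the SZ family with a nonzero residual. For a zero residual, [13] leaves even local convergence open.

These theorems concern unit steps, and they assume that the initial point and the initial matrix are both accurate. The purpose of a line search, however, is to converge from poor initial data. For unstructured methods the corresponding theory is classical. Powell [14] proved global and superlinear convergence of the BFGS method on uniformly convex functions, and Byrd, Nocedal and Yuan [3] extended this to the Broyden parameters $\phi\in[0,1)$.

For structured methods, the global results known to us concern altered algorithms. Zhou and Chen [21] and Wang, Li and Qi [16] combine modified structured BFGS updates with the Gauss-Newton method. Lukšan, Matonoha and Vlček [11] analyze further hybrids, and Zhou and Zhang [22] regularize the factorized method. Such results allow nonconvex objectives, but they do not decide whether the original updates converge, even in the uniformly convex case.

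We decide this question. For uniformly convex $f$ and Wolfe steps, the answer differs from the unstructured one.

1. For every fixed $\phi\in(0,1)$, the YY and SZ methods converge from arbitrary admissible initial data, whatever the size of the residual (Theorem 1). Under the usual conditions on the Hessian and the unit step, the rate is q-superlinear, provided in the SZ case that the residual is nonzero (Theorem 2).
2. For $\phi=0$, the analogue of Powell's theorem is false. The BFGS methods of Yabe-Takahashi and of Sheng-Zou can converge to a nonstationary point of a smooth uniformly convex problem in three variables, with $W_0=0$ and exact line searches (Theorem 3). Smooth counterexamples for the ordinary BFGS method, such as that of Mascarenhas [12], rely on nonconvexity.
3. The failure is easy to prevent. It suffices to take $\phi_k>0$ when a computable curvature ratio is small (Corollary 1). For polynomial residuals, random stepsizes also give convergence, with probability one (Theorem 4).

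The difficulty is that a structured method replaces $J_k$ by $J_{k+1}$ before each secant update. This can reduce the determinant of the approximate Hessian by an arbitrary factor, so the trace and determinant argument of [2, 3, 14] breaks down. We keep the trace, but replace $\det B$ by $\det(B+\varepsilon I)$, which is insensitive to small perturbations. The main observation is that, for $\phi>0$, this quantity still obeys a bound of Powell's type, with a constant independent of $\varepsilon$.

Section 2 lists the assumptions and Section 3 states the methods. Section 4 contains two results on a single Broyden update. Section 5 proves global and q-superlinear convergence, and Section 6 treats the parameters $\phi=0$ and $\phi=1$.

## 2. Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. From now on, a subscript $k$ on a function denotes its value at $x_k$. We set

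$$s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,\qquad \cos\theta_k=-\frac{g_k^\top s_k}{\|g_k\|\|s_k\|}.$$

The mean of a sequence is denoted by $\langle a_j\rangle_k=k^{-1}\sum_{j<k}a_j$. The letter $K$ stands for positive constants that do not depend on $k$ and may change from line to line.

The methods use a vector $y_k^\flat$ that approximates $(G_{k+1}-J_{k+1}^\top J_{k+1})s_k$. The two standard choices are

$$y_k^\flat=(J_{k+1}-J_k)^\top r_{k+1}\qquad\text{and}\qquad y_k^\flat=y_k-J_{k+1}^\top J_{k+1}s_k. \tag{2.1}$$

The first is due to Dennis [4] and Bartholomew-Biggs [1]. The second yields the ordinary secant equation.

We use the following assumptions.

**(A1)** The function $r$ is twice continuously differentiable on $\mathbf R^n$.

**(A2)** There are a compact convex set $\mathcal D$ containing all but finitely many iterates, and constants $0<\mu\le L$, such that $\mu I\preceq G(x)\preceq LI$ on $\mathcal D$.

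**(A3)** For all large $k$, $\ \|J_{k+1}^\top J_{k+1}s_k+y_k^\flat-y_k\|\le K\|s_k\|^2$.

If $G\succeq\mu I$ on $\mathbf R^n$, then (A2) holds for every starting point, with $\mathcal D=\{x:f(x)\le f_0\}$.

Under (A1) and (A2), both vectors in (2.1) satisfy (A3). Indeed, the vector inside the norm equals $J_{k+1}^\top J_{k+1}s_k-J_k^\top(r_{k+1}-r_k)$ for the first choice, and zero for the second. No assumption is made on the rank of $J$.

## 3. Factorized Structured Broyden Methods with Line Search

For a positive definite matrix $B$, vectors with $s^\top z>0$, and $\phi\in[0,1]$, the Broyden update is the positive definite matrix

$$\mathrm{Broy}(B,s,z,\phi)=B-\frac{Bss^\top B}{s^\top Bs}+\frac{zz^\top}{s^\top z}+\phi\,(s^\top Bs)\Big(\frac z{s^\top z}-\frac{Bs}{s^\top Bs}\Big)\Big(\frac z{s^\top z}-\frac{Bs}{s^\top Bs}\Big)^{\!\top}.$$

It maps $s$ to $z$. The value $\phi=0$ gives BFGS, and $\phi=1$ gives DFP. If $B=N^\top N$, put

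$$\Delta(N,s,z,\phi)=(1-\sqrt\phi)\frac{Ns(\sqrt\lambda z-Bs)^\top}{s^\top Bs}+\sqrt\phi\,\frac{N(\sqrt\lambda B^{-1}z-s)z^\top}{s^\top z},$$

where

$$\frac1\lambda=(1-\phi)\frac{s^\top z}{s^\top Bs}+\phi\frac{z^\top B^{-1}z}{s^\top z}.$$

An identity of Yabe (see [13, (3.11)]) states that

$$(N+\Delta)^\top(N+\Delta)=\mathrm{Broy}(B,s,z,\phi). \tag{3.1}$$

To treat the two families together, define

$$P_k=I\ \ \text{(YY)},\qquad P_k=I-\frac{r_kr_k^\top}{\|r_k\|^2}\ \ \text{(SZ)},\qquad Q_k=I-P_k .$$

For the SZ family we assume $m>n$, since otherwise the matrix $\widetilde N_k$ below never has full column rank.

**Factorized Structured Broyden Method.**

**Step 0.** Choose $0<c_1<c_2<1$, a point $x_0$ with $g_0\ne0$, and an *admissible* $W_0$. This means that $Q_0W_0=0$ and $J_0+W_0$ has full column rank. Set $k:=0$.

**Step 1.** Solve (1.2) for $d_k$.

**Step 2.** Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ satisfies the Wolfe conditions

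$$f_{k+1}\le f_k+c_1g_k^\top s_k,\qquad g_{k+1}^\top s_k\ge c_2g_k^\top s_k. \tag{3.2}$$

Stop if $g_{k+1}=0$.

**Step 3.** Choose $\phi_k\in[0,1]$ and compute

$$\widetilde N_k=P_{k+1}(J_{k+1}+W_k),\qquad z_k=J_{k+1}^\top P_{k+1}J_{k+1}s_k+y_k^\flat,$$

$$W_{k+1}=P_{k+1}W_k+\Delta(\widetilde N_k,s_k,z_k,\phi_k).$$

Increase $k$ by one and go to Step 1.

Step 3 is formula (3.24) of [13] for the YY family, and formula (3.26) for the SZ family. It is undefined in two situations, for which we adopt the following conventions.

**(C1)** If $\widetilde N_k$ is rank deficient, add to both $\widetilde N_k$ and $P_{k+1}W_k$ any matrix $R_k=P_{k+1}R_k$ with $\|R_k\|\le\|s_k\|$ that gives $\widetilde N_k$ full column rank. Otherwise let $R_k=0$.

**(C2)** If $s_k^\top z_k\le0$, omit the term $\Delta$.

Neither convention affects a run on which the published formulas are defined. We consider only infinite runs, since a finite run ends at a stationary point.

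Let

$$B_k=(J_k+W_k)^\top(J_k+W_k),\quad N_k=P_k(J_k+W_k),\quad C_k=N_k^\top N_k,\quad \widetilde C_k=\widetilde N_k^\top\widetilde N_k .$$

The columns of $\Delta$ lie in the range of $\widetilde N_k$, so $Q_kW_k=0$ for all $k$. Hence

$$J_k+W_k=N_k+Q_kJ_k,\qquad B_k=C_k+J_k^\top Q_kJ_k. \tag{3.3}$$

The last term is $0$ for YY and $g_kg_k^\top/\|r_k\|^2$ for SZ. Moreover $N_{k+1}=\widetilde N_k+\Delta$, so (3.1) gives

$$C_{k+1}=\mathrm{Broy}(\widetilde C_k,s_k,z_k,\phi_k), \tag{3.4}$$

except that $C_{k+1}=\widetilde C_k$ under (C2). Thus $C_k$ and $B_k$ are positive definite for $k\ge1$, and the method is well defined.

Let $\omega_k=s_k^\top\widetilde C_ks_k/s_k^\top z_k$. Our conditions on the parameters are that, for some constants $\phi_U$ and $\tau$,

$$0\le\phi_k\le\phi_U<1, \tag{3.5}$$

$$\phi_k+\omega_k\ge\tau>0\quad\text{whenever } s_k^\top z_k>0. \tag{3.6}$$

Every fixed parameter in $(0,1)$ satisfies both.

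## 4. Preliminaries

In this section $B$ is positive definite, $\|s\|=1$, $s^\top z>0$, $\phi\in[0,1]$, and $B_+=\mathrm{Broy}(B,s,z,\phi)$. Put

$$q=s^\top Bs,\quad w=\frac{Bs}{\sqrt q},\quad t=\|w\|^2,\quad u=\frac z{s^\top z},\quad \Pi=I-su^\top,$$

$$Z=B-ww^\top,\qquad M=Z+\phi ww^\top .$$

By the Cauchy-Schwarz inequality,

$$q\le\|Bs\|=\sqrt{qt}\le t,\qquad 0\preceq Z\preceq M\preceq B. \tag{4.1}$$

Since $Zs=0$ and $\Pi^\top w=w-\sqrt q\,u$, we have

$$B_+=Z+\phi\,\Pi^\top ww^\top\Pi+\frac{zz^\top}{s^\top z}=\Pi^\top M\Pi+\frac{zz^\top}{s^\top z}, \tag{4.2}$$

$$\operatorname{tr}B_+=\operatorname{tr}B+\frac{\|z\|^2}{s^\top z}-(1-\phi)t+\phi\,(q\|u\|^2-2u^\top Bs). \tag{4.3}$$

We also recall the classical bound [3, 14]

$$\det B_+\ge\frac{s^\top z}{q}\det B. \tag{4.4}$$

The next proposition is its regularized counterpart. The bound with denominator $q+\varepsilon$ carries a factor $\phi$, and this separates BFGS from the other members of the family.

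**Proposition 1** *For every $\varepsilon>0$,*

$$\frac{\det(B_++\varepsilon I)}{\det(B+\varepsilon I)}\ge\frac{s^\top z}{\|u\|^2}\max\Big\{\frac{\phi}{q+\varepsilon},\ \frac1{t+\varepsilon}\Big\}.$$

**Proof.** Let $A=M+\varepsilon I$. Let $X=[s,U]$, where the columns of $U$ form a basis of $z^\perp$. Then $X$ is nonsingular and $\Pi X=[0,U]$. By (4.2),

$$X^\top(B_++\varepsilon\Pi^\top\Pi)X=\operatorname{diag}(s^\top z,\ U^\top AU).$$

Fischer's inequality gives $\det(X^\top AX)\le(s^\top As)\det(U^\top AU)$. Since $s^\top As=\phi q+\varepsilon$, it follows that

$$\det(B_++\varepsilon\Pi^\top\Pi)\ge\frac{s^\top z}{\phi q+\varepsilon}\det A .$$

Write $u=s+h$ with $h\perp s$. Then $\Pi^\top\Pi=I-ss^\top+hh^\top\preceq I+hh^\top$, and so

$$\det(B_++\varepsilon\Pi^\top\Pi)\le\{1+\varepsilon h^\top(B_++\varepsilon I)^{-1}h\}\det(B_++\varepsilon I)\le\|u\|^2\det(B_++\varepsilon I).$$

Finally, $B\succeq ww^\top$ implies $w^\top(B+\varepsilon I)^{-1}w\le t/(t+\varepsilon)$. Hence

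$$\frac{\det A}{\det(B+\varepsilon I)}=1-(1-\phi)w^\top(B+\varepsilon I)^{-1}w\ge\frac{\phi t+\varepsilon}{t+\varepsilon}.$$

The three estimates show that the ratio in the statement is at least

$$\frac{s^\top z}{\|u\|^2}\cdot\frac{\phi t+\varepsilon}{(t+\varepsilon)(\phi q+\varepsilon)}.$$

The first bound follows from $\phi t+\varepsilon\ge\phi(t+\varepsilon)$ and $\phi q\le q$. The second follows from $t\ge q$. □

The first statement below is a form of the Frobenius norm estimate of Griewank and Toint [9]. We include its short proof.

**Proposition 2** *If $z=s$, then*

$$\|B_+-I\|_F^2\le\|B-I\|_F^2-\phi(q-1)^2-(1-\phi)\{(t-1)^2+2w^\top Zw\}, \tag{4.5}$$

$$w^\top(I-B_+)w=(t-q)\{1-\phi(t-q)\}-w^\top Zw. \tag{4.6}$$

**Proof.** For $\phi=0$ we have $B_+=Z+ss^\top$, so $\|B_+-I\|_F^2=\|Z-I\|_F^2-1$. On the other hand,

$$\|B-I\|_F^2=\|Z-I\|_F^2+2w^\top Zw-2t+t^2 .$$

Thus (4.5) holds with equality. For $\phi=1$ we have $B_+-I=\Pi(B-I)\Pi$ with $\Pi=I-ss^\top$, and (4.5) follows from $s^\top(B-I)s=q-1$. The general case follows by convexity, because $B_+$ is affine in $\phi$.

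Identity (4.6) follows from the first form in (4.2), since $w^\top\Pi w=t-q$ and $(s^\top w)^2=q$. □

## 5. Global and Q-Superlinear Convergence

Assumptions (A1)–(A3) are in force throughout this section. All conclusions are asymptotic. Once an estimate is known for large $k$, we may therefore discard finitely many iterations and assume it for all $k$. We begin with the standard consequences of (3.2).

**Lemma 1** *For large $k$,*

$$\frac\mu2\|s_k\|^2\le-g_k^\top s_k\le\frac{L}{1-c_2}\|s_k\|^2, \tag{5.1}$$

$$f_k-f_{k+1}\ge\frac{c_1(1-c_2)}L\|g_k\|^2\cos^2\theta_k. \tag{5.2}$$

*Moreover, $\sum\|s_k\|^2<\infty$.*

**Proof.** We have $f_k\ge f_{k+1}\ge f_k+g_k^\top s_k+\frac\mu2\|s_k\|^2$ and $-(1-c_2)g_k^\top s_k\le y_k^\top s_k\le L\|s_k\|^2$. This proves (5.1).

The upper bound in (5.1) gives $\|s_k\|\ge(1-c_2)\|g_k\|\cos\theta_k/L$, and (5.2) follows from (3.2). The lower bound gives $f_k-f_{k+1}\ge c_1\mu\|s_k\|^2/2$, which we sum. □

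We call a run *regular* if it is a YY run, or an SZ run with $\inf_k\|r_k\|>0$. Put

$$T_k=1+\operatorname{tr}C_k,\qquad \delta_k=\|s_k\|\sqrt{T_k},\qquad \eta_k=\|\widetilde C_k-C_k\| .$$

**Lemma 2** *On a regular run, for large $k$, the vector $C_ks_k$ is a negative multiple of $g_k$, and*

$$\|z_k-y_k\|\le K\|s_k\|^2,\qquad \eta_k\le K(\delta_k+\delta_k^2). \tag{5.3}$$

**Proof.** By (3.3) and $B_ks_k=-\alpha_kg_k$, the vector $C_ks_k$ is a multiple of $g_k$. The multiple is negative because $s_k^\top C_ks_k>0>g_k^\top s_k$.

For YY, the first bound in (5.3) is (A3). For SZ, $z_k$ contains the additional term $-g_{k+1}(g_{k+1}^\top s_k)/\|r_{k+1}\|^2$. By (5.1),

$$|g_{k+1}^\top s_k|\le|g_k^\top s_k|+y_k^\top s_k\le K\|s_k\|^2,$$

so this term is also $O(\|s_k\|^2)$.

For the second bound, (3.3) gives

$$\widetilde N_k=P_{k+1}N_k+E_k,\qquad E_k=P_{k+1}Q_kJ_k+P_{k+1}(J_{k+1}-J_k)+R_k. \tag{5.4}$$

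On a regular run $\|P_{k+1}-P_k\|\le K\|s_k\|$. We also have

$$P_{k+1}Q_k=(P_{k+1}-P_k)Q_k,\qquad Q_{k+1}N_k=(P_k-P_{k+1})N_k .$$

Hence $\|E_k\|\le K\|s_k\|$ and $\|Q_{k+1}N_k\|\le K\|s_k\|\|N_k\|$. The result now follows from $\|N_k\|^2\le T_k$, $T_k\ge1$ and

$$\widetilde C_k-C_k=-N_k^\top Q_{k+1}N_k+N_k^\top P_{k+1}E_k+E_k^\top P_{k+1}N_k+E_k^\top E_k.\qquad\square$$

Set $\hat s_k=s_k/\|s_k\|$ and $\hat z_k=z_k/\|s_k\|$. On a regular run, (5.3) shows that for large $k$

$$\mu/2\le\hat s_k^\top\hat z_k\le\|\hat z_k\|\le2L. \tag{5.5}$$

In particular, (C2) is used only finitely often.

The update (3.4) is unchanged when $(s_k,z_k)$ is replaced by $(\hat s_k,\hat z_k)$. Let $q_k,w_k,t_k,u_k,Z_k$ be the quantities of Section 4 for $(\widetilde C_k,\hat s_k,\hat z_k,\phi_k)$. Then $\|u_k\|\le\gamma\equiv4L/\mu$ and $\omega_k=q_k/\hat s_k^\top\hat z_k$.

By Lemma 2, $\hat s_k^\top C_k\hat s_k=\|C_k\hat s_k\|\cos\theta_k$. Together with (4.1), this gives

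$$q_k\le t_k\cos\theta_k+2\eta_k. \tag{5.6}$$

The next two lemmas will be applied twice, first to rule out nonconvergence and then to obtain a rate.

**Lemma 3** *Consider a regular run satisfying (3.5). Suppose that either* (a) *$\cos\theta_k\to0$, or* (b) *$x_k$ converges to a point at which $G=I$. Then*

$$T_k=O(k),\qquad \langle\eta_j\rangle_k\to0,\qquad \langle t_j\rangle_k\le\bar t$$

*for some constant $\bar t$.*

**Proof.** Let $\Gamma_k=q_k\|u_k\|^2-2u_k^\top\widetilde C_k\hat s_k$ be the last bracket in (4.3). We claim that, for large $k$,

$$\Gamma_k\le\tfrac12(1-\phi_U)t_k+K\eta_k .$$

In case (a), this follows from (5.6) and

$$\Gamma_k\le\gamma^2q_k+2\gamma\sqrt{q_kt_k}\le Kq_k+\tfrac14(1-\phi_U)t_k .$$

In case (b), we have $\hat z_k-\hat s_k\to0$, and hence $u_k-\hat s_k\to0$. The claim then follows because, for large $k$,

$$\Gamma_k=q_k(\|u_k\|^2-2)-2(u_k-\hat s_k)^\top\widetilde C_k\hat s_k\le2\|u_k-\hat s_k\|\,t_k .$$

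Now (4.3) and (5.5) yield

$$T_{k+1}\le T_k+K(1+\eta_k)-\tfrac12(1-\phi_U)t_k. \tag{5.7}$$

Since $\eta_k\le K(1+\delta_k^2)$, we get $T_{k+1}\le(1+K\|s_k\|^2)T_k+K$. As $\sum\|s_k\|^2<\infty$, this implies $T_k\le K(k+1)$. By Kronecker's lemma,

$$\langle\delta_j^2\rangle_k\le\frac Kk\sum_{j<k}(j+1)\|s_j\|^2\to0 .$$

Hence $\langle\delta_j\rangle_k\to0$, and $\langle\eta_j\rangle_k\to0$ by (5.3). Summing (5.7) now bounds $\langle t_j\rangle_k$. □

**Lemma 4** *In addition to the assumptions of Lemma 3, suppose that either (3.6) holds or*

$$\liminf_{k\to\infty}\Big\langle\ln\frac{\det\widetilde C_j}{\det C_j}\Big\rangle_k>-\infty. \tag{5.8}$$

*Then $\liminf_k\langle\cos\theta_j\rangle_k>0$. In particular, case* (a) *cannot occur.*

**Proof.** We first find a constant $\kappa>0$ such that

$$\liminf_{k\to\infty}\langle\ln(q_j+\varepsilon)\rangle_k\ge\ln\kappa\qquad\text{for every }\varepsilon\in(0,1]. \tag{5.9}$$

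Suppose that (3.6) holds. For each $k$, either $\phi_k\ge\tau/2$ or $q_k\ge\tau\mu/4$. In the latter case,

$$t_k+\varepsilon\le\frac{4}{\tau\mu}(q_k+\varepsilon)(1+t_k).$$

In both cases Proposition 1 and (5.5) give

$$\frac{\det(C_{k+1}+\varepsilon I)}{\det(\widetilde C_k+\varepsilon I)}\ge\frac{\kappa_0}{(q_k+\varepsilon)(1+t_k)},\qquad \kappa_0=\frac{\mu}{2\gamma^2}\min\Big\{\frac\tau2,\frac{\tau\mu}4\Big\}.$$

Let $V_k=\ln\det(C_k+\varepsilon I)$. Since $C_k+\varepsilon I\preceq(1+\eta_k/\varepsilon)(\widetilde C_k+\varepsilon I)$, we obtain

$$\ln(q_k+\varepsilon)\ge\ln\kappa_0-\ln(1+t_k)-\frac{n\eta_k}\varepsilon+V_k-V_{k+1}.$$

Take means with $\varepsilon$ fixed. By Lemma 3, $V_k\le n\ln T_k=o(k)$ and $\langle\eta_j\rangle_k\to0$. By concavity, $\langle\ln(1+t_j)\rangle_k\le\ln(1+\bar t)$. Thus (5.9) holds with $\kappa=\kappa_0/(1+\bar t)$, which does not depend on $\varepsilon$.

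Suppose instead that (5.8) holds. By (4.4),

$$\ln q_k\ge\ln\frac\mu2+\ln\frac{\det\widetilde C_k}{\det C_k}+\ln\det C_k-\ln\det C_{k+1}.$$

Taking means and using $\ln\det C_k\le n\ln T_k$, we again obtain (5.9).

By (5.9) and the inequality of arithmetic and geometric means, $\liminf_k\langle\sqrt{q_j+\varepsilon}\rangle_k\ge\sqrt\kappa$. On the other hand, (5.6) and the Cauchy-Schwarz inequality give

$$\big\langle\sqrt{q_j+\varepsilon}\big\rangle_k\le\sqrt{\bar t\,\langle\cos\theta_j\rangle_k}+\sqrt{2\langle\eta_j\rangle_k}+\sqrt\varepsilon .$$

Let $k\to\infty$ and then $\varepsilon\to0$. We conclude that $\liminf_k\langle\cos\theta_j\rangle_k\ge\kappa/\bar t$. □

We can now prove global convergence.

**Theorem 1** *Suppose that* (A1)–(A3) *hold. Let $\{x_k\}$ be generated by the YY or the SZ method from any $x_0$ and any admissible $W_0$, with parameters satisfying (3.5) and (3.6). Then $f$ has a unique stationary point $x_*$ in $\mathcal D$, and $x_k\to x_*$. The convergence is r-linear for the YY method, and also for the SZ method if $r(x_*)\ne0$.*

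**Proof.** If the run is not regular, then $r_k\to0$, and hence $g_k\to0$. If it is regular, Lemma 4 shows that $\cos\theta_k$ does not tend to zero. Since $\|g_k\|\cos\theta_k\to0$ by (5.2), we get $\liminf\|g_k\|=0$.

In either case, a subsequence converges to a stationary point $x_*\in\mathcal D$, and $f_k$ decreases to $f(x_*)$. By (A2),

$$\frac\mu2\|x-x_*\|^2\le f(x)-f(x_*)\le\frac{\|g(x)\|^2}{2\mu}\qquad(x\in\mathcal D). \tag{5.10}$$

Hence $x_*$ is unique and $x_k\to x_*$.

In the cases for which a rate is claimed, the run is regular. Consider a nonsingular substitution $x=Sx'$. It multiplies $J_k$, $W_k$ and $R_k$ on the right by $S$, and $g_k$, $y_k^\flat$ and $z_k$ on the left by $S^\top$. It leaves $P_k$, $\alpha_k$, $\phi_k$ and $\omega_k$ unchanged. It therefore maps runs to runs, and it changes only the constants in (A2), (A3) and (C1).

We may thus assume that $G(x_*)=I$. Lemma 4 in case (b) then gives $\sum_{j<k}\cos^2\theta_j\ge k/K$ for large $k$. By (5.2) and (5.10),

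$$f_{k+1}-f(x_*)\le\Big(1-\frac{2\mu c_1(1-c_2)}L\cos^2\theta_k\Big)\{f_k-f(x_*)\}.$$

So $f_k-f(x_*)$ tends to zero geometrically, and by (5.10) so does $\|x_k-x_*\|$. □

The superlinear rate needs some care, because we have no bound on $B_k^{-1}$. For the same reason, the local theorems of [13, 20] cannot be invoked.

**Theorem 2** *Let the assumptions of Theorem 1 hold, with $r(x_*)\neq0$ in the case of the SZ method. Suppose that $\|G(x)-G(x_*)\|\le K\|x-x_*\|^p$ near $x_*$ for some $p\in(0,1]$. Then $\{B_k\}$ is bounded, $\omega_k\to1$, and*

$$\lim_{k\to\infty}\frac{\|(B_k-G(x_*))s_k\|}{\|s_k\|}=0. \tag{5.11}$$

*Suppose moreover that $c_1<1/2$ and that $\alpha_k=1$ is chosen whenever it satisfies (3.2). Then $\alpha_k=1$ for all large $k$, and $x_k\to x_*$ q-superlinearly.*

**Proof.** As before, we may assume that $G(x_*)=I$. Put $\sigma_k=\max(\|x_k-x_*\|,\|x_{k+1}-x_*\|)^p$. By Theorem 1, $\sum\sigma_k<\infty$. By (5.3) and the Hölder condition,

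$$\|s_k\|\le K\sigma_k,\qquad \|y_k-s_k\|\le K\sigma_k\|s_k\|,\qquad \|\hat z_k-\hat s_k\|\le K\sigma_k .$$

*(i) Boundedness.* Let $F_k=\|C_k-I\|_F$ and $\widehat C_k=\mathrm{Broy}(\widetilde C_k,\hat s_k,\hat s_k,\phi_k)$. In the second form of (4.2), the matrix $M$ does not depend on $z$ and satisfies $0\preceq M\preceq B$. Using this, (5.3) and $T_k\le K(1+F_k)$, we find

$$\eta_k\le K\sigma_k(1+F_k),\qquad \|C_{k+1}-\widehat C_k\|_F\le K\sigma_k(1+F_k). \tag{5.12}$$

By (4.5), $\|\widehat C_k-I\|_F\le\|\widetilde C_k-I\|_F$. Hence $1+F_{k+1}\le(1+K\sigma_k)(1+F_k)$, and $\{F_k\}$ is bounded. Since $B_k-C_k\to0$ by (3.3), $\{B_k\}$ is bounded too.

Applying (4.5) and (5.12) again gives

$$F_{k+1}^2\le F_k^2+K\sigma_k-\phi_k(q_k-1)^2-(1-\phi_U)\{(t_k-1)^2+2w_k^\top Z_kw_k\}.$$

After summation, we conclude that

$$\phi_k(q_k-1)^2\to0,\qquad t_k\to1,\qquad w_k^\top Z_kw_k\to0. \tag{5.13}$$

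*(ii) The action of $C_k$ on $g_k$.* If $q_k\to0$ along a subsequence, then (3.6) would eventually give $\phi_k\ge\tau/2$ there, contrary to (5.13). Hence $\liminf q_k>0$.

Now $\|C_k\hat s_k-\sqrt{q_k}\,w_k\|\le\eta_k\to0$ and $\|w_k\|\to1$. Since $C_k\hat s_k$ is a negative multiple of $g_k$, it follows that

$$\frac{g_k}{\|g_k\|}+w_k\to0. \tag{5.14}$$

Also $\|Z_kw_k\|^2\le\|Z_k\|\,w_k^\top Z_kw_k\to0$, so that $(\widetilde C_k-I)w_k=Z_kw_k+(t_k-1)w_k\to0$. Therefore

$$\|(C_k-I)g_k\|=o(\|g_k\|). \tag{5.15}$$

*(iii) Two consecutive iterations.* By (5.1), $\|s_k\|\le2\|g_k\|/\mu$, and so $\|g_{k+1}\|\le K\|g_k\|$. The secant equation $C_{k+1}s_k=z_k$ gives

$$(C_{k+1}-I)y_k=(C_{k+1}-I)(y_k-s_k)+z_k-s_k=o(\|s_k\|).$$

Since $g_k=g_{k+1}-y_k$, relation (5.15) at the index $k+1$ now yields $\|(C_{k+1}-I)g_k\|=o(\|g_k\|)$. By (5.12) and (5.14), $(\widehat C_k-I)w_k\to0$. Then (4.6) and (5.13) imply

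$$(t_k-q_k)\{1-\phi_k(t_k-q_k)\}\to0 .$$

The second factor is at least $1-\phi_Ut_k$, which tends to $1-\phi_U>0$. Hence $q_k\to1$ and $\omega_k\to1$. Finally,

$$\|(\widetilde C_k-I)\hat s_k\|^2=q_kt_k-2q_k+1\to0 .$$

Since $B_k-\widetilde C_k\to0$, this proves (5.11).

The last assertion follows from Dennis and Moré [8, Theorem 6.4]. That theorem applies to a descent method with Wolfe steps and $c_1<1/2$ that converges to a point with positive definite Hessian. It states that if $\|g_k+G_kd_k\|=o(\|d_k\|)$, then the unit step is eventually acceptable, and taking it gives q-superlinear convergence. The required condition is (5.11), because $g_k=-B_kd_k$. □

**Corollary 1** *Under their remaining assumptions, Theorems 1 and 2 hold for every fixed $\phi\in(0,1)$. They also hold for the rule $\phi_k=\max\{0,\tau-\omega_k\}$ with any $\tau\in(0,1)$. Under the assumptions of Theorem 2, this rule selects the BFGS update for all large $k$.*

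**Proof.** Both choices satisfy (3.5) and (3.6), and Theorem 2 gives $\omega_k\to1$. □

**Remark 1** Let $f$ be nonconvex, let $y_k^\flat$ be as in (2.1), and suppose that the iterates converge to a point at which $G$ is positive definite. Then (A2) holds for a small ball around that point. Under (3.5) and (3.6), the limit is therefore a local minimizer, and Theorem 2 applies with no accuracy requirement on $W_0$.

**Remark 2** The proofs use the factorization only through (3.3), (3.4) and Lemma 2. They therefore also cover the additive structured Broyden family [13, (3.12)], whose BFGS member was analyzed locally in [6], once that family is safeguarded as follows.

Take $C_k=B_k=J_k^\top J_k+A_k$ with $B_0$ positive definite, $\widetilde C_k=J_{k+1}^\top J_{k+1}+A_k$, and $z_k$ as for YY. Keep (C2). In place of (C1), add $(|\lambda|+\|s_k\|)I$ to $\widetilde C_k$ whenever its least eigenvalue $\lambda$ is nonpositive. Since $C_k$ is positive definite, $|\lambda|\le K\|s_k\|$ in that case. Thus $\eta_k\le K\|s_k\|$, and Theorems 1 and 2 hold as for the YY method.

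## 6. The BFGS and DFP Members

We now show that (3.6) cannot be omitted. For $x=(\xi_1,\xi_2,\xi_3)^\top$, let

$$\psi(x)=(1+\xi_1^2+\xi_2^2)^2+(\xi_3-1)^2,\qquad r(x)=(\psi(x),\ 1,\ \chi(x),\ \xi_3)^\top. \tag{6.1}$$

**Theorem 3** *Fix the YY or the SZ method, either vector in (2.1), and Wolfe constants with $c_1<1/2$. The data can be chosen in each of the following two ways:*

(a) *$\chi$ is a $C^\infty$ function with compact support, and $W_0=0$;*

(b) *$\chi\equiv0$, so that $r$ is a polynomial map, and $W_0$ is an admissible matrix of rank one.*

*In both cases $G\succeq I$ on $\mathbf R^3$, and for a suitable $x_0$ the method with $\phi_k\equiv0$ and exact line searches generates an infinite sequence with*

$$x_k\to0,\qquad g_k\to(0,0,-4)^\top .$$

*Every step satisfies (3.2), the unit step never does, and neither* (C1) *nor* (C2) *is used.*

**Proof.** We construct a path in the plane $H=\{\xi_3=0\}$ and then show that the method follows it. Let $e_3$ be the third coordinate vector of $\mathbf R^3$, and let $b_1,\dots,b_4$ be the coordinate vectors of $\mathbf R^4$. On $H$,

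$$\psi=(1+\|x\|^2)^2+1,\qquad \nabla\psi=4(1+\|x\|^2)x-2e_3 .$$

*(i) The path.* Let $x_0=(\varrho,0,0)^\top$ and $h_0=(1,1,0)^\top$, where $\varrho\in(0,1/2)$ will be fixed in (iv). We maintain the properties

$$x_k\in H,\qquad h_k^\top x_k\ne0,\qquad h_k,\ x_k,\ e_3\ \text{ are linearly independent.} \tag{6.2}$$

Let $x_{k+1}$ be the point of least norm on the line $\{x\in H:h_k^\top(x-x_k)=0\}$. By (6.2), it differs from $0$ and from $x_k$. We have

$$h_k^\top s_k=x_{k+1}^\top s_k=\nabla\psi_{k+1}^\top s_k=0,\qquad \nabla\psi_k^\top s_k=-4(1+\|x_k\|^2)\|s_k\|^2, \tag{6.3}$$

and $\|x_{k+1}\|^2=\|x_k\|^2-\|s_k\|^2$. For the first or the second choice in (2.1), respectively, define

$$h_{k+1}=\psi_{k+1}(\nabla\psi_{k+1}-\nabla\psi_k)\qquad\text{or}\qquad h_{k+1}=\psi_{k+1}\nabla\psi_{k+1}-\psi_k\nabla\psi_k .$$

In both cases, the projection of $h_{k+1}$ on $H$ has the form

$$\ell_kx_{k+1}-\ell_k'x_k=\ell_k's_k-(\ell_k'-\ell_k)x_{k+1},\qquad 8\le\ell_k<\ell_k'\le\ell_k+K\|s_k\|^2 .$$

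Hence $h_{k+1}^\top s_k>0$ and $h_{k+1}^\top x_{k+1}<0$. Since $x_{k+1}$ and $e_3$ span $s_k^\perp$, property (6.2) holds at $k+1$. Moreover,

$$\|x_{k+2}\|\le\frac{(\ell_k'-\ell_k)\|x_{k+1}\|^2}{\ell_k'\|s_k\|}\le K\|s_k\| .$$

Since $\sum\|s_k\|^2\le\varrho^2$, it follows that $x_k\to0$.

*(ii) The function $\chi$.* In case (b), put $\varepsilon_k=0$ for all $k$.

In case (a), note that each $x_k$ is an isolated point of the path. Choose $\Theta_k\in C^\infty$ equal to one near $x_k$, with support in the unit ball and containing no other $x_j$. Put

$$\chi(x)=\sum_{k\ge0}\varepsilon_k\Theta_k(x)\,h_k^\top(x-x_k).$$

Here $\varepsilon_k>0$ is so small that all derivatives of order at most $k+2$ of the $k$th term are bounded by $2^{-k}\delta$. Then $\chi\in C^\infty$, and $\|\nabla^2(\chi^2/2)\|\le1$ if $\delta>0$ is small.

Since $\psi\ge1$ and $\nabla^2\psi\succeq2I$, we have $G\succeq I$ in both cases. On the path,

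$$r_k=(\psi_k,1,0,0)^\top,\qquad J_k=b_1\nabla\psi_k^\top+\varepsilon_kb_3h_k^\top+b_4e_3^\top,\qquad g_k=\psi_k\nabla\psi_k .$$

In particular, $g_k\to-4e_3$.

*(iii) The method follows the path.* We show by induction that the $k$th iterate is $x_k$ and that

$$J_k+W_k=(b_1-\nu_kv_k)\nabla\psi_k^\top+\beta_kv_kh_k^\top+b_4e_3^\top. \tag{6.4}$$

Here $\beta_k>0$, $\nu_k=b_1^\top v_k$, and $v_k$ is a unit vector with

$$P_kv_k=v_k,\qquad b_3^\top v_k>0,\qquad b_4^\top v_k=0 .$$

In addition, $v_k=b_3$ in case (a), and $\nu_k>0$ in case (b).

For $k=0$, this holds in case (a) with $\beta_0=\varepsilon_0$. In case (b), let $v_0$ be the normalization of $(1,-\psi_0,1,0)^\top$, and take $W_0=v_0(h_0-\nu_0\nabla\psi_0)^\top$.

Assume the statement for $k$. The three left factors in (6.4) are mutually orthogonal, so

$$B_k=(1-\nu_k^2)\nabla\psi_k\nabla\psi_k^\top+\beta_k^2h_kh_k^\top+e_3e_3^\top .$$

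This matrix is positive definite by (6.2) and $\nu_k^2<1$. By (6.3), $B_ks_k=-\alpha_kg_k$, where

$$0<\alpha_k=\frac{4(1-\nu_k^2)(1+\|x_k\|^2)}{\psi_k}\|s_k\|^2\le2\varrho^2<\frac12. \tag{6.5}$$

Thus $s_k=\alpha_kd_k$. Since $g_{k+1}^\top s_k=0$ and $f$ is strictly convex, the exact line search produces $x_{k+1}$.

Write $P=P_{k+1}$, and note that $P$ fixes $b_3$ and $b_4$. Adding $J_{k+1}-J_k$ to (6.4) and applying $P$ gives

$$\widetilde N_k=Pb_1\nabla\psi_{k+1}^\top+Pv_ka_k^\top+b_4e_3^\top,\qquad a_k=(\beta_k-\varepsilon_k)h_k-\nu_k\nabla\psi_k+\varepsilon_{k+1}h_{k+1}.$$

In both cases,

$$a_k^\top s_k=-\nu_k\nabla\psi_k^\top s_k+\varepsilon_{k+1}h_{k+1}^\top s_k>0 .$$

The vectors $\nabla\psi_{k+1}$ and $e_3$ span $s_k^\perp$, so the three right factors of $\widetilde N_k$ are independent. The three left factors are independent because $r_{k+1},b_1,v_k,b_4$ are. Hence $\widetilde N_k$ has full column rank.

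Define

$$v_{k+1}=\frac{\widetilde N_ks_k}{\|\widetilde N_ks_k\|}=\frac{Pv_k}{\|Pv_k\|}.$$

For the YY method, and in case (a), $v_{k+1}=v_k$. For the SZ method in case (b), $Pv_k$ has the same third and fourth components as $v_k$. Since $r_k^\top v_k=0$, its first component is

$$\nu_k\,\frac{1+\psi_k\psi_{k+1}}{1+\psi_{k+1}^2}>0 .$$

Thus $v_{k+1}$ has the required properties.

Next, $J_{k+1}s_k=\varepsilon_{k+1}(h_{k+1}^\top s_k)b_3$. For the two choices in (2.1), respectively, this gives

$$z_k=(1+\varepsilon_{k+1}^2h_{k+1}^\top s_k)h_{k+1}\qquad\text{and}\qquad z_k=h_{k+1}.$$

So $z_k$ is a positive multiple of $h_{k+1}$, and $s_k^\top z_k>0$. For $\phi_k=0$, the correction is

$$\Delta=v_{k+1}\Big(\frac{z_k}{\sqrt{s_k^\top z_k}}-\widetilde N_k^\top v_{k+1}\Big)^{\!\top}.$$

Put

$$Y=J_{k+1}+PW_k=\widetilde N_k+Q_{k+1}J_{k+1}=b_1\nabla\psi_{k+1}^\top+Pv_ka_k^\top+b_4e_3^\top .$$

Since $Y^\top v_{k+1}=\widetilde N_k^\top v_{k+1}$, we obtain

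$$J_{k+1}+W_{k+1}=(I-v_{k+1}v_{k+1}^\top)Y+\frac{v_{k+1}z_k^\top}{\sqrt{s_k^\top z_k}} .$$

This is (6.4) at the index $k+1$.

*(iv) The Wolfe conditions.* The second condition in (3.2) holds because $g_{k+1}^\top s_k=0$.

Let $\Phi(a)=\frac12\{((1+a)^2+1)^2+1\}$, which is increasing and convex for $a\ge0$. On $H$ we have $f(x)\ge\Phi(\|x\|^2)$, with equality at the iterates. Hence

$$f_k-f_{k+1}\ge\Phi'(0)\|s_k\|^2,\qquad -g_k^\top s_k=2\Phi'(\|x_k\|^2)\|s_k\|^2\le2\Phi'(\varrho^2)\|s_k\|^2 .$$

Since $c_1<1/2$, we can fix $\varrho$ with $2c_1\Phi'(\varrho^2)\le\Phi'(0)$. The first condition in (3.2) then holds for all $k$.

Finally, $x_k+d_k=x_{k+1}+(\alpha_k^{-1}-1)s_k$ lies in $H$, and by (6.5) its norm exceeds $\|x_k\|$. So the unit step increases $f$. □

By Theorem 1, every fixed $\phi\in(0,1)$, however small, solves these same problems from the same initial data. For polynomial residuals, the failure also disappears when the stepsizes are perturbed at random.

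**Theorem 4** *Let $r$ be a polynomial map with $G\succeq\mu I$ on $\mathbf R^n$, $\mu>0$, and let $y_k^\flat$ be as in (2.1). Let the parameters satisfy (3.5), so that $\phi_k\equiv0$ is allowed. Fix $\vartheta\in(0,1)$. Suppose that, conditionally on the past, $\alpha_k$ is uniformly distributed on an interval $[(1-\vartheta)\bar\alpha_k,\bar\alpha_k]$ of stepsizes satisfying (3.2). Then, for every $x_0$ and every admissible $W_0$, with probability one the run stops at the minimizer or the conclusions of Theorem 1 hold.*

Such intervals exist whenever $\vartheta\le(c_2-c_1)\mu/L$, where $L$ bounds $G$ on the initial level set. One may take for $\bar\alpha_k$ the stepsize at which the directional derivative equals $c_1g_k^\top d_k$.

**Proof.** The proof of Theorem 1 uses (3.6) only through Lemma 4, and (5.8) is invariant under linear substitutions. It therefore suffices to show that (5.8) holds almost surely.

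For $k\ge1$, let $\pi_k(\alpha)=\det(X^\top X)$, where

$$X=J(x_k+\alpha d_k)+W_k\ \ \text{(YY)},\qquad X=[\,r(x_k+\alpha d_k),\ J(x_k+\alpha d_k)+W_k\,]\ \ \text{(SZ)}.$$

This is a polynomial in $\alpha$. It is determined by the past, and its degree is bounded independently of $k$.

We have $\pi_k(0)=\det C_k$ for YY and $\pi_k(0)=\|r_k\|^2\det C_k$ for SZ. So $\pi_k(0)>0$, and $\pi_k(\alpha_k)\ne0$ almost surely. Then (C1) is not used, and $\pi_k(\alpha_k)$ equals $\det\widetilde C_k$ or $\|r_{k+1}\|^2\det\widetilde C_k$, respectively. Since $\|r_{k+1}\|\le\|r_k\|$,

$$\ln\frac{\det\widetilde C_k}{\det C_k}\ge\ln\frac{\pi_k(\alpha_k)}{\pi_k(0)}\ge-\Lambda_k,\qquad \Lambda_k=\sum_\zeta\max\{0,\,-\ln|1-\alpha_k/\zeta|\},$$

where $\zeta$ runs over the complex roots of $\pi_k$, with multiplicity. We put $\Lambda_k=0$ if the run has already stopped.

If $|1-\alpha_k/\zeta|<e^{-a}\le1/2$, then $|\zeta|\le2\bar\alpha_k$ and $|\alpha_k-\zeta|<2\bar\alpha_ke^{-a}$. The conditional probability of this event is at most $4e^{-a}/\vartheta$. Hence the conditional first and second moments of $\Lambda_k$ are bounded by a deterministic constant.

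The strong law of large numbers for martingale differences with bounded variances now gives $\limsup_k\langle\Lambda_j\rangle_k<\infty$ almost surely. This proves (5.8). □

**Remark 3** The value $\phi=1$ cannot be admitted in Theorem 1 either. Liu, Wang, Wen, Yuan and Zhang [10, Theorem 1] construct, for any Wolfe constants and any $n\ge2$, a uniformly convex $C^2$ function $F$ and a run of the ordinary DFP method with Wolfe steps such that $\|\nabla F(x_k)\|\to1$.

Add a constant so that $F>0$. Take $r=(\sqrt{2F},0,\dots,0)^\top\in\mathbf R^{n+1}$ and the nonstandard vector $y_k^\flat=y_k$, which satisfies (A3) by (5.1). Let $W_0$ have a zero first row, with $W_0^\top W_0$ equal to the initial Hessian approximation of that run. For the SZ method we then have $P_kJ_k=0$, $\widetilde C_k=C_k$ and $z_k=y_k$. By (3.3), $d_k$ is a positive multiple of the DFP direction. Hence the SZ method with $\phi_k\equiv1$ can reproduce the run.

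## 7. Concluding Remarks

On uniformly convex problems with Wolfe steps, the ordinary Broyden method is globally convergent for $0\le\phi<1$. For the factorized structured families, we have shown that this remains true for $0<\phi<1$ and becomes false at $\phi=0$. Changing the Jacobian can repeatedly create a nearly singular matrix. A positive DFP weight repairs this, while the BFGS update alone may not. The rule in Corollary 1 supplies such a weight only when the curvature ratio $\omega_k$ is small, and it stays within the published families.

Some questions remain. For the SZ method with a zero residual, Theorem 1 gives convergence but no rate, and it does not address the unit step iteration considered in [13]. Theorem 4 gives only a linear rate, and only for polynomial residuals. We also do not know whether uniform convexity in Theorem 1 can be weakened to convexity, since the proof depends on $\sum\|s_k\|^2<\infty$.
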